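# When a Fixed Index Set Is as Good as an Adaptive One in Compressive Fourier Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many imaging systems recover a signal $x\in\mathbb C^p$ from a subset $\Omega$ of its noisy Fourier or Hadamard coefficients. Learning-based subsampling uses one fixed $\Omega$ for all signals, which raises the question of how much could be gained by tailoring $\Omega$ to the signal being measured. We prove that the gain in mean squared error per coordinate vanishes as $p\to\infty$, under arbitrary constraints on $\Omega$, in three translation-invariant models with local interactions. In the first, the signal has symmetric random amplitudes, $\Omega$ may depend on its remaining structure (e.g., its support), and the decoder is a sign-symmetric, strongly convex program or fixed-depth network. In the second, the signal is Gaussian given a random structure known to both sampler and decoder, and sampling may be fully sequential; for sparse signals we find the optimal error exactly. In the third, the prior is smooth and strongly log-concave, decoding is Bayes-optimal, and sampling proceeds in any fixed number of adaptive rounds. All three results follow from a law of large numbers that holds simultaneously for all $2^p$ index sets.

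## I. Introduction

In applications such as magnetic resonance imaging (MRI), measurements take the form
$$b=P_\Omega(\Psi x+\sigma w),\tag{1}$$
where $\Psi$ is a Fourier matrix, $P_\Omega$ keeps the $n$ rows indexed by $\Omega$, and $w$ is noise. The designer controls only $\Omega$.

Baldassarre *et al.* [1] proposed learning a single index set from training signals. They observed that, on average over any signal distribution, randomizing $\Omega$ cannot beat the best fixed choice. Their guarantees concern a linear decoder, and they left noise and non-linear decoders open.

With a non-linear decoder, a fixed set has a stronger competitor than a random one. An earlier scan, or the first few measurements, may reveal where the signal has its edges or non-zero entries, and $\Omega$ could be tuned to them. For unrestricted linear measurements, such adaptation can reduce the error enormously (see [8]). *Does it help when only Fourier coefficients can be measured?*

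One might expect that it does. There are exponentially many index sets, so the sampler has about as many bits to choose as there are in a random support. In particular, concentration for each $\Omega$ and a union bound cannot rule out a constant gain. We show that in several standard models this freedom is nevertheless asymptotically worthless.

### A. Problem Statement

Signals are indexed by a finite abelian group $G$ of order $p$. The rows of $\Psi$ are the vectors $u_k^*$, where the $u_k$ are the characters of $G$ scaled to unit norm. Thus $G=\mathbb Z_N^d$ gives Fourier sampling and $G=\mathbb Z_2^d$ gives Hadamard sampling. The entries of $w$ are independent standard complex Gaussians.

The index set must lie in an arbitrary non-empty family $\mathcal A$ of $n$-element sets, and no index is measured twice. A *convolution* is a matrix $\sum_k\lambda_ku_ku_k^*$; an example is $Q_\Omega=\Psi^*P_\Omega^TP_\Omega\Psi$.

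A *window* $H$ is a list of $L$ distinct elements of $G$, and $x_{t+H}=(x_{t+h})_{h\in H}$. Our models and decoders are specified by functions on a window, which remain fixed as $p$ grows. We identify $\mathbb C$ with $\mathbb R^2$ and write $\|Y\|_*^2=p^{-1}\mathbb E\|Y\|_2^2$. The *error* of a scheme is $\|\hat x-x\|_*^2$.

The symbol $\epsilon_p$ denotes a sequence tending to zero. It may depend on the fixed parameters of the model and decoder, but not on $G$, the elements of $H$, $n$, $\mathcal A$, or the sampling rule. The same applies to constants $c,C>0$.

### B. Related Work

**Learned and Adaptive Subsampling:** The approach of [1] was extended algorithmically to non-linear decoders in [2], [3], and sequential designs were developed in [4], [5]. The empirical evidence is mixed: [5] finds adaptation important, whereas [6] finds that a fixed learned set matches reinforcement-learning policies.

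**Limits of Adaptive Sensing:** For Gaussian priors, adaptation is useless because the posterior covariance does not depend on the data. In our models it does. For sparse signals, [7] bounds the minimax gain by a logarithmic factor. The closest work is that of Davenport *et al.* [8], who bound the error of adaptive Fourier sampling through the trace of the Gram matrix. This controls the order of the error, but leaves a gap to fixed designs that is unbounded as $n$ approaches the sparsity.

**Random Fourier Submatrices:** The spectrum of a submatrix with independently sampled rows and columns is known [9], [10]; see also [11]. We need the rows to depend arbitrarily on the columns. A uniform statement of this kind is known for Haar unitaries [12], which contain order $p^2$ random parameters. Here there are only order $p$.

**Techniques:** We use the graph bound of [13]. Expanding iterative algorithms into diagrams is standard in the study of message passing [14], [15]. We also use Maurey's sparsification, which [16] applied to the signals; we apply it to the index sets.

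### C. Contributions

- We prove a generalization bound for local algorithms in which adaptively chosen convolutions act on conditionally centered vectors (Theorem 1).
- For signals with symmetric amplitudes, we show that knowing the remaining structure does not help in choosing $\Omega$ (Theorem 2). This covers $\ell_1$ and total variation decoders with a ridge term. For signals with independent symmetric entries, *one* training signal then suffices (Corollary 1).
- For conditionally Gaussian signals whose structure is known to the decoder, we show that fully sequential sampling does not help (Theorem 3). For sparse signals we compute the optimal error (Corollary 2).
- For smooth, strongly log-concave Markov random fields, we show that a fixed number of adaptive rounds does not reduce the Bayes error (Theorem 4).

All statements hold up to an additive $\epsilon_p$, so they are informative when $n$ is proportional to $p$.

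### D. Organization of the Paper

Section II proves the key estimate, and Section III derives the generalization bounds. Section IV applies them to adaptive sampling. Section V discusses the assumptions.

## II. Convolution Diagrams

### A. Motivation

Let $D$ be the diagonal indicator matrix of a random support. The error of the best decoder that knows $D$ is governed by traces such as $\operatorname{tr}(DQ_\Omega)^r$. These concentrate uniformly in $\Omega$ if their gradients with respect to $D$ form a set of small Gaussian width.

We will see that such a gradient barely changes when each $Q_\Omega$ is replaced by a very sparse unbiased estimate, provided that *shorter* products map most characters to spread-out vectors. That property is itself a uniform concentration statement, so we can induct on the length. Non-linear decoders require graphs in place of products.

### B. Definitions

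Connectivity ignores edge directions, and a *bridge* is an edge whose removal disconnects a graph.

**Definition 1.** A *diagram* is a finite connected directed multigraph with an input vertex $i$ and an output vertex $o$, possibly equal, that becomes bridgeless when an edge joining $o$ to $i$ is added. Each edge $e$ carries a matrix $M_e$, and each vertex $a$ carries a weight $D_a\in\mathbb C^G$. The matrix of the diagram is
$$W(s,s')=\sum_{\tau}\prod_aD_a(\tau_a)\prod_{e=(a,b)}M_e(\tau_b,\tau_a),$$
summed over labelings $\tau$ of the vertices by $G$ with $\tau_o=s$ and $\tau_i=s'$.

Every bridge of a diagram separates $i$ from $o$. The components left after deleting the bridges, which we call *blocks*, therefore form a path from $i$ to $o$.

**Lemma 1.** *(Norm bound)* We have $\|W\|\le\Lambda:=\prod_a\|D_a\|_\infty\prod_e\|M_e\|$.

*Proof.* By [13, Thm. 6], the sum over all labelings of a connected bridgeless graph is at most $p$ times the product of the edge norms, in absolute value. Weights can be treated as loops. The quantity $\operatorname{tr}(WW^*)^q$ is such a sum, for a ring of $2q$ copies of the diagram. Hence $\|W\|^{2q}\le p\Lambda^{2q}$, and we let $q\to\infty$. ∎

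**Definition 2.** A diagram is *over* a set of vectors $\mathcal D$ if its weights lie in $\mathcal D\cup\{\mathbf 1\}$ and its edges carry convolutions of norm at most one. We set
$$F_r(\mathcal D)=\sup_W\frac1p\sum_k\|Wu_k\|_\infty^2,$$
the supremum being over such diagrams with at most $r$ edges. A diagram is *pendant* if $o\ne i$, and $o$ has degree one and weight $\mathbf 1$.

A *closing matrix* is a matrix $\Gamma=\sum_kc_ku_k\zeta_k^*$, where $|c_k|\le1$ and $(\zeta_k)$ is either $(u_k)$ or a permutation of the standard basis. Then $\operatorname{tr}(W\Gamma)$ is a sum over labelings of the bridgeless graph obtained by adding a *closing edge* that carries $\Gamma$.

### C. Sparsifying the Convolutions

**Lemma 2.** *(Gaussian width)* Suppose that $\|D\|_\infty\le1$ for all $D\in\mathcal D$. Fix the graph and weights of a pendant diagram over $\mathcal D$ with $r$ edges, and a vertex $a\ne o$. Let $z(t)$ be the part of the sum $\operatorname{tr}(W\Gamma)$ with $\tau_a=t$. If $\gamma$ is a centered Gaussian vector with covariance at most $I$, and $1\le\log p\le M\le p$, then
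$$\mathbb E\sup\Big|\sum_t\gamma_tz(t)\Big|\le C_r\,p\left(M^{r+1}\sqrt{F_{r-1}(\mathcal D)}+\sqrt{\frac{\log p}{M}}\right).$$
The supremum is over the convolutions on the edges and over all closing matrices.

*Proof.* Let $\lambda=(\lambda_{e,k})$ collect the coefficients of the $r+1$ edge matrices, including $\Gamma$. The vector $z$ is linear in the coefficients of each edge. Lemma 1, with both terminals at $a$, gives $\|z\|_\infty\le1$. We claim that for each edge $e$,
$$\sum_k\|\partial z/\partial\lambda_{e,k}\|_2^2\le pF_{r-1}(\mathcal D).\tag{2}$$

The derivative is obtained by deleting $e$ and multiplying the weights at its endpoints by unit vectors $\alpha=u_k$ and $\beta$. Here $\beta=\bar\zeta_k$ for the closing edge, and $\beta=\bar u_k$ otherwise. The blocks of the remaining graph form a path between these endpoints.

Sum out everything on the two sides of the block containing $a$. This leaves that block with two extra weights, $W'\alpha$ and $W''\beta$. Here $W'$ and $W''$ are matrices of edge-disjoint diagrams, and equal $I$ if the corresponding side is empty. Apply Lemma 1 to the block, treating $W''\beta$ as the input vector and $a$ as the output. This gives
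$$\|\partial z/\partial\lambda_{e,k}\|_2\le\|W'\alpha\|_\infty\|W''\beta\|_2\le\|W'\alpha\|_\infty .$$
By symmetry, the bound $\|W''\beta\|_\infty$ also holds.

If $e$ is not the closing edge, then at least one of $W',W''$ omits the closing edge. It is a diagram over $\mathcal D$ with at most $r-1$ edges, and its argument ranges over all the vectors $u_k$. If $e$ is the closing edge, then $W'$ omits the edge at $o$, because $a\ne o$. It again has at most $r-1$ edges. This proves (2).

Next, round the coordinates of $\lambda$ independently. With probability $1-1/M$, set $\tilde\lambda_{e,k}=0$. Otherwise, let it be $M$ times a random element of $\{\pm2,\pm2\mathrm i\}$ with mean $\lambda_{e,k}$. Multilinearity gives $\mathbb Ez(\tilde\lambda)=z(\lambda)$. The Efron–Stein inequality, together with (2) at the point $\tilde\lambda/(2M)$, gives
$$\mathbb E\|z(\tilde\lambda)-z(\lambda)\|_2^2\le(r+1)\,4M\,(2M)^{2r}\,pF_{r-1}(\mathcal D).$$
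By Markov's inequality, some realization has at most $s=4(r+1)p/M$ non-zero coordinates and satisfies
$$\|z(\tilde\lambda)-z(\lambda)\|_2\le\Delta:=C_rM^{r+1}\sqrt{pF_{r-1}(\mathcal D)}.$$

The vector $z(\tilde\lambda)$ is determined by the non-zero coordinates and the corresponding $\zeta_k$. We therefore obtain a $\Delta$-net of at most $(9(r+1)p^2)^s$ vectors, each of norm at most $\sqrt p+\Delta$. The Gaussian maximal inequality bounds the required expectation by
$$\Delta\sqrt p+C_r(\sqrt p+\Delta)\sqrt{s\log p}.$$
Since $M\ge\log p$, the lemma follows. ∎

## III. Generalization Bounds

### A. Circuits

We describe signals, noise and decoders in a common language. A *field* is a vector in $\mathbb R^G$.

**Definition 3.** A *circuit* builds a finite list of fields in $K$ stages. Stage $j$ first appends a finite tuple $g_j$ of fields with independent standard Gaussian entries. It then appends fields using three operations:

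1. *Shift:* translate a field by $\pm h$, with $h\in H$.
2. *Pointwise map:* apply a fixed function coordinatewise to existing fields.
3. *Centered convolution:* form $Q(v-\mathbb E_jv)$. Here $\mathbb E_j$ integrates over $g_j$ with everything else fixed, and $Q$ is either $I$ or one of the *controls* of stage $j$. A control is a real convolution of norm at most one.

The circuit is *polynomial* if its pointwise maps are polynomials. It is *admissible* if they are $C^1$, grow at most linearly, and have bounded derivatives with respect to fields of the current stage.

The controls may be random. We call them *predictable* if, for some filtration, $g_j$ is $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$, while the controls of stage $j$ are $\mathcal F_{j-1}$-measurable. In our applications, they are the real and imaginary parts of matrices $Q_\Omega$.

We repeatedly use the Maurey–Pisier inequality [17, Thm. 2.2]. If $f$ is a $C^1$ map into a finite-dimensional seminormed space, with derivative of polynomial growth, and $g,g'$ are independent standard Gaussian vectors, then
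$$\mathbb E\|f(g)-\mathbb Ef(g)\|^q\le(\pi/2)^q\,\mathbb E\|\nabla f(g)g'\|^q,\qquad q\ge1.\tag{3}$$

### B. Polynomial Circuits

Let $\mathcal D_j$ be the set of fields of the first $j$ stages.

**Lemma 3.** *(Integrating out a stage)* Let $W$ be a diagram over $\mathcal D_j$ in a polynomial circuit. Then $\mathbb E_jW$ is a finite linear combination of diagrams over a set $\mathcal D'_{j-1}$ of products of shifts of fields in $\mathcal D_{j-1}$. The graphs, coefficients and products that occur depend only on the circuit, the graph of $W$, and its assignment of weights.

*Proof.* A *term* is a connected rooted graph with convolutions of norm at most one on its edges, weights of the stated kind, and *marks* on some vertices. Each mark names a field in $g_j$. We require that every bridge has a mark on its side away from the root.

The value of a term at $t$ is the sum over labelings with root label $t$, as in Definition 1, with one more factor: the Wick product of the marked Gaussian entries. We show by induction that each field of stage $j$ is a linear combination of terms. Earlier fields and the fields in $g_j$ are one-vertex terms.

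*Shifts.* Translating all labels leaves the edge factors unchanged and shifts the weights. Each mark is moved to a new vertex, attached by an edge carrying a shift matrix.

*Products.* Identify the two roots. The product of two Wick products is a sum over partial matchings between their marks [18, Ch. 3]. A matched pair is replaced by its covariance, which is zero or an identity edge. If an old bridge has a matched mark beyond it, it now lies on a cycle. Otherwise it retains its marks.

*Centered convolutions.* Non-empty Wick products have mean zero, so centering deletes exactly the unmarked terms. The convolution then adds a bridge with a mark beyond it.

Finally, expand each weight of $W$ into terms. The expectation is a sum over perfect matchings of the marks, with no pair inside a single term. Since $W$ is connected, every bridge of an attached term then lies on a cycle, as does every matching edge. Each resulting graph is therefore a diagram. ∎

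**Proposition 1.** *(Uniform law for diagrams)* Fix a polynomial circuit, a stage $j$, and $r\ge1$. For all predictable controls,
$$\mathbb EF_r(\mathcal D_j)\le Cp^{-c},\tag{4}$$
$$\mathbb E\sup_{W,\Gamma}\big|\operatorname{tr}(W\Gamma)-\mathbb E_j\operatorname{tr}(W\Gamma)\big|\le Cp^{1-c}.\tag{5}$$
The supremum is over pendant diagrams over $\mathcal D_j$ with at most $r$ edges, and over closing matrices.

*Proof.* Call a non-negative variable $Y$ *tame* if $\mathbb EY^q\le C_qp$ for every $q$. By Jensen's inequality, each of its moments is then $O(p^\varepsilon)$ for every $\varepsilon>0$. Sums and products of tame variables are tame.

For each field $v$, both $\|v\|_\infty$ and the operator norm of its Jacobian $J_v$, taken with respect to the Gaussians of its own stage, are tame. This follows by induction over the operations. The only non-immediate case is a centered convolution. There the Jacobian norm does not increase, and (3) gives $\mathbb E\|v\|_\infty^{2q}\le C_qp\,\mathbb E\|J_v\|^{2q}\le C_q'p^2$. Let $B\ge1$ be a tame bound on all these norms.

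We induct on $j$, for all circuits and all $r$. For $j=0$, all weights equal $\mathbf 1$. Every $W$ is then a convolution of norm at most one, so $F_r\le1/p$. For fixed $j\ge1$, we induct on $r$, starting from $F_0(\mathcal D_j)\le B^2/p$.

*Step 1: (4) for $r-1$ implies (5) for $r$.* There are finitely many graphs and assignments of weights, so fix one. The derivative of $\operatorname{tr}(W\Gamma)$ with respect to $g_j$, in direction $g'$, is
$$\sum_{a\ne o}\sum_t(J_ag')_t\,z_a(t).$$
Here $J_a$ is the Jacobian of the weight at $a$ with respect to $g_j$, and $z_a$ is defined as in Lemma 2 with that weight replaced by $\mathbf 1$.

Apply (3) conditionally on $\mathcal F_{j-1}$. Then apply Lemma 2 conditionally on $\mathcal F_{j-1}$ and $g_j$, after dividing the fields and Jacobians by $B$. The left side of (5) is at most
$$Cp\,\mathbb E\Big[B^r\Big(M^{r+1}\sqrt{F_{r-1}(\mathcal D_j)}+\sqrt{(\log p)/M}\Big)\Big].$$
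Take $M$ to be a small enough power of $p$, and use the Cauchy–Schwarz inequality.

*Step 2: (5) for $r$ implies (4) for $r$.* Let $Y=p^{-1}\sup|\operatorname{tr}(W\Gamma)|$, with the supremum as in (5) but with $(\zeta_k)$ restricted to permutations of the standard basis. For such $\Gamma$, Lemma 3 gives, for some fixed $r'$,
$$|\mathbb E_j\operatorname{tr}(W\Gamma)|\le\sum_k\|(\mathbb E_jW)u_k\|_\infty\le Cp\sqrt{F_{r'}(\mathcal D'_{j-1})}.$$
The vectors in $\mathcal D'_{j-1}$ belong to the first $j-1$ stages of a larger polynomial circuit. The induction on $j$ and (5) therefore give $\mathbb EY\le Cp^{-c}$. Also, $Y\le\Lambda:=B^{r+1}$ by Lemma 1.

Let $W$ be pendant, and suppose that $N$ indices $k$ have $\|Wu_k\|_\infty>\theta$. For each of them, choose a coordinate attaining the maximum. Since $\sum_k|(Wu_k)(t)|^2\le\Lambda^2$, a coordinate is chosen at most $\Lambda^2/\theta^2$ times.

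Thus at least $N\theta^2/\Lambda^2$ of these indices have distinct chosen coordinates. Selecting $\zeta_k$ and the phases $c_k$ accordingly, with $c_k=0$ elsewhere, gives $pY\ge N\theta^3/\Lambda^2$. Hence
$$\frac1p\sum_k\|Wu_k\|_\infty^2\le\theta^2+\Lambda^4\theta^{-3}Y.$$

For a general diagram, apply Lemma 1 to the block containing $o$, with both terminals at $o$. This gives $\|Wu_k\|_\infty\le\Lambda\|W'u_k\|_\infty$, where $W'$ is either $I$ or a pendant diagram with at most $r$ edges. Consequently,
$$F_r(\mathcal D_j)\le\Lambda^2\big(p^{-1}+\theta^2+\Lambda^4\theta^{-3}Y\big).$$
Since $\mathbb E[\Lambda^6Y]\le(\mathbb E\Lambda^{13}\,\mathbb EY)^{1/2}$, taking $\theta$ to be a small negative power of $p$ proves (4). ∎

### C. Admissible Circuits

**Theorem 1.** *(Generalization under adaptive controls)* Let $v$ be a tuple of fields of an admissible circuit. For deterministic controls $\mathbf Q$, define $\bar L(\mathbf Q)=\|v\|_*^2$. Then, for all predictable controls $\mathbf Q$,
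$$\mathbb E\big|p^{-1}\|v\|_2^2-\bar L(\mathbf Q)\big|\le\epsilon_p.\tag{6}$$

*Proof.* Suppose first that the circuit is polynomial instead. Define $L_K=p^{-1}\|v\|_2^2$ and $L_{j-1}=\mathbb E_jL_j$, as functions of the Gaussians and of deterministic controls. Then $L_0=\bar L$.

By Lemma 3, each $L_j$ is a fixed linear combination of normalized traces of diagrams over the first $j$ stages of a larger circuit. Controls of later stages appear only on the edges. Appending an identity edge makes any diagram pendant, so (5) applies with $\Gamma=I$. It gives $\mathbb E|L_j-L_{j-1}|\le Cp^{-c}$ at the random controls, however the later ones depend on $g_j$. Summing over $j$ proves (6).

It remains to approximate an admissible circuit by polynomial ones, uniformly over predictable controls. In an admissible circuit, all the Jacobians $J_v$ have bounded operator norm. Gaussian concentration for the centered convolutions, and linear growth for the pointwise maps, show that all coordinates are uniformly sub-Gaussian.

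For $q\ge2$, let $S_q$ denote the Schatten norm, and define
$$N_q(v)=\big(p^{-1}\mathbb E\|v\|_q^q\big)^{1/q}+\big(p^{-1}\mathbb E\|J_v\|_{S_q}^q\big)^{1/q}.$$
We show by induction that each field can be approximated, in every $N_q$, by a field of a polynomial circuit with the same Gaussians and controls. Shifts preserve $N_q$. A centered convolution increases it by at most a factor $C_q$. This follows from (3), because the $q$-th powers of the row norms of a matrix $J$ sum to at most $\|J\|_{S_q}^q$.

Now consider a pointwise map $f$. For any $c,\varepsilon>0$, there is a polynomial $P$ such that $f-P$ and its derivatives in the current-stage variables are bounded by $\varepsilon e^{c|y|^2}$. To construct it, cut off and mollify $f$, periodize with a large period, and approximate in $C^1$ by a trigonometric polynomial. Then replace each exponential by a Taylor polynomial of high degree.

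For small $c$, the sub-Gaussian and Jacobian bounds show that replacing $f$ by $P$ costs $O(\varepsilon)$ in $N_q$. Next, replace the arguments of $P$ by their approximations. By Hölder's inequality for vectors and for Schatten norms, this costs arbitrarily little if they are accurate enough in $N_{q'}$, for a large $q'$ depending on $q$ and $P$. This completes the induction. Both terms in (6) are continuous under uniform approximation in $\|\cdot\|_*$, so the theorem follows. ∎

By the same continuity, (6) holds for any vector that can be approximated arbitrarily well in $\|\cdot\|_*$ by admissible circuits. The approximation must be uniform over the sampling rules considered, including the deterministic ones.

## IV. Fixed Versus Adaptive Index Sets

Below, $\xi$ and $g$ are independent, and each consists of a fixed number of independent standard Gaussians at each point of $G$. We call $\xi$ the *structure* of the signal.

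### A. Known Structure and Non-Linear Decoders

Let $\sigma\ge0$, and let
$$x_t=f(\xi_{t+H},g_{t+H}),\tag{7}$$
where $f$ is square-integrable and odd in its second argument. This includes sparse combinations of translates of finitely supported filters, where $\xi$ determines the locations and magnitudes and $g$ determines the signs. We consider two classes of decoders.

**Convex Decoding:** For $\kappa>0$ and a convex, even, Lipschitz function $\phi$,
$$\hat x=\arg\min_v\ \|b-P_\Omega\Psi v\|_2^2+\sum_t\phi(v_{t+H})+\kappa\|v\|_2^2.$$

**Unrolled Decoding:** Starting from $\Psi^*P_\Omega^Tb$, perform a fixed finite sequence of steps. Each step applies $Q_\Omega$, a shift by $\pm h$, or a coordinatewise odd Lipschitz function to earlier vectors. With no steps, this is the linear decoder of [1].

Define $R(\xi,\Omega)=p^{-1}\mathbb E[\|\hat x-x\|_2^2\mid\xi]$ and $\bar R(\Omega)=\mathbb ER(\xi,\Omega)$.

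**Theorem 2.** *(No gain from knowing the structure)* Under (7), for a decoder in either class,
$$\mathbb E\max_\Omega|R(\xi,\Omega)-\bar R(\Omega)|\le\epsilon_p,\tag{8}$$
where the maximum is over all $2^p$ index sets. In particular,
$$\mathbb E\min_{\Omega\in\mathcal A}R(\xi,\Omega)\ge\min_{\Omega\in\mathcal A}\bar R(\Omega)-\epsilon_p.$$

*Proof.* We first reduce convex decoding to unrolled decoding. Mollify $\phi$ to a smooth, even, convex function with bounded Hessian, changing it by at most $\varepsilon$. By strong convexity, the minimizer moves by at most $\sqrt{2\varepsilon p/\kappa}$.

The new minimizer has squared norm at most $\|b\|_2^2/\kappa$. Gradient descent from zero converges to it at a geometric rate independent of $p$ and $\Omega$. Any fixed number of its steps is an unrolled decoder.

An unrolled decoder is Lipschitz in its input $Q_\Omega(x+\sigma\Psi^*w)$, uniformly in $\Omega$. At arbitrarily small cost in $\|\cdot\|_*$, we may therefore smooth its pointwise maps and take $f$ smooth and compactly supported, preserving oddness.

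Put $\xi$ in the first stage of a circuit, and put $g$ and $\Psi^*w$ in the second. The signal and every vector computed by the decoder are odd in the second-stage Gaussians, and hence already centered. Thus $\hat x-x$ is the output of an admissible circuit.

The controls are predictable whenever $\Omega$ is a function of $\xi$. Take $\Omega$ to attain the maximum in (8), and apply Theorem 1 and the conditional Jensen inequality. ∎

**Corollary 1.** *(One training signal)* Suppose that the entries of $x$ are independent, with a fixed symmetric law of finite variance. Given one training signal, let $\hat\Omega\in\mathcal A$ minimize the error of a decoder as above, averaged over the noise and over independent sign flips of that signal's entries. Then
$$\mathbb E\bar R(\hat\Omega)\le\min_{\Omega\in\mathcal A}\bar R(\Omega)+2\epsilon_p.$$

*Proof.* Write $x_t=f_0(\xi_t)\operatorname{sign}(g_t)$. The training objective is then $R(\xi,\Omega)$, so (8) applies. ∎

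For comparison, the bound of [1] uses $O(n\log(p/n))$ training signals. It concerns the linear decoder, but holds for every distribution.

### B. Fully Sequential Sampling

Now let $\sigma>0$, let $g_t$ be a standard complex Gaussian vector, and let
$$x_t=(Ag)_t=\sum_{h\in H}\alpha_h(\xi_{t+H})\,g_{t+h},\tag{9}$$
where the $\alpha_h$ are bounded measurable functions whose values are row vectors. This includes Gaussian scale mixtures with bounded scales.

A *sequential scheme* chooses each index using $\xi$, all earlier measurements, and private randomness, and ends with a set in $\mathcal A$. Its decoder is arbitrary and also knows $\xi$. In this subsection, $R$ and $\bar R$ refer to the decoder $\mathbb E[x\mid\xi,b]$.

**Theorem 3.** *(No gain from sequential sampling)* Under (9), the bound (8) holds, and every sequential scheme has error at least $\min_{\Omega\in\mathcal A}\bar R(\Omega)-\epsilon_p$.

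*Proof.* For a fixed set,
$$R(\xi,\Omega)=\frac1p\operatorname{tr}\big[A(I+\sigma^{-2}A^*Q_\Omega A)^{-1}A^*\big].$$
Approximate the $\alpha_h$ in $L^2$ by smooth functions with the same bounds, giving a matrix $\tilde A$. This changes $R$ by at most $C\|A-\tilde A\|_F/\sqrt p$, for every $\Omega$.

Next, approximate $(1+s/\sigma^2)^{-1/2}$ by a polynomial $P$, uniformly on a fixed interval containing the spectrum of $\tilde A^*Q_\Omega\tilde A$. Then $R$ is close to
$$p^{-1}\mathbb E_g\|\tilde AP(\tilde A^*Q_\Omega\tilde A)g\|_2^2.$$
The vector in the norm is computed by an admissible two-stage circuit, since every intermediate vector is linear in $g$. As before, Theorem 1 gives (8).

For a sequential scheme, condition on $\xi$ and the private randomness. Each index is a function of the earlier data. The likelihood of $x$ is therefore the same as if the realized set $\Omega$ had been fixed in advance. The posterior is Gaussian with total variance $pR(\xi,\Omega)$, so the error is at least $\mathbb E\min_{\Omega\in\mathcal A}R(\xi,\Omega)$. ∎

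**Corollary 2.** *(Exact limit for sparse signals)* Let $x_t=a_tg_t$, with $g_t$ scalar and the $a_t$ independent Bernoulli variables of mean $\delta\in(0,1)$. Let $\mathcal A$ contain all $n$-element sets, with $n/p\to\rho\in(0,1)$. Let $\nu\in(0,1)$ be the unique solution of
$$\psi(\nu):=(1-\nu)\Big(\delta(1+\sigma^2)+\frac{(1-\delta)\sigma^2}{\nu}\Big)=\rho.$$
Then the least error of a sequential scheme converges to $\delta\nu$. A uniformly random index set, with a decoder that knows the support, attains this limit.

*Proof.* Fix $\Omega$, and let $f_t$ be the columns of $P_\Omega\Psi$. Since $\sum_tf_tf_t^*=I$, the conditional covariance of $b$ is $\Sigma=\sum_t(\sigma^2+a_t)f_tf_t^*$. Define
$$\omega_t=f_t^*(\Sigma-a_tf_tf_t^*)^{-1}f_t,\qquad \nu_t=\frac1{1+\omega_t}.$$
These variables are independent of $a_t$. By the Sherman–Morrison formula, the posterior variance of $x_t$ is $a_t\nu_t$, and
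$$n=\operatorname{tr}(\Sigma^{-1}\Sigma)=\sum_t\frac{(\sigma^2+a_t)\,\omega_t}{1+a_t\omega_t}.$$
Taking expectations gives $n=\sum_t\mathbb E\psi(\nu_t)$. Since $\psi$ is convex and decreasing, Jensen's inequality yields $\bar R(\Omega)\ge\delta\psi^{-1}(n/p)$. Theorem 3 gives the lower bound.

For the upper bound, select each index independently with probability $\rho$. Randomly adjusting the size to $n$ is a perturbation of expected rank $o(p)$, which does not affect the limit.

Let $D=\operatorname{diag}(a)$. By [10, Cors. 3.7 and 3.9], the expected spectral law of $DQ_\Omega D$ converges to the free multiplicative convolution $\pi$ of the Bernoulli laws with means $\delta$ and $\rho$. Multiplying their $S$-transforms [20] shows that, for $z<0$, the quantity $y=\int\frac{zs}{1-zs}\,d\pi(s)$ satisfies
$$z(\delta+y)(\rho+y)=y(1+y).$$
At $z=-\sigma^{-2}$, the limiting error is $\delta+y$. Writing it as $\delta\nu'$ turns the last equation into $\psi(\nu')=\rho$. ∎

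For $\rho>\delta$, the limit behaves as $\sigma^2\delta(1-\delta)/(\rho-\delta)$ when $\sigma\to0$. The trace argument of [8], which also permits repeated indices, gives $\sigma^2\delta/\rho$ in this normalization. Our lower bound applies equally to schemes that are not told the support.

### C. Bayes-Optimal Decoding without Side Information

Let $\sigma>0$, and let $x$ have density proportional to $e^{-U(x)}$, where
$$U(x)=\sum_t\phi(x_{t+H}),\qquad\nabla^2U\succeq\kappa I.\tag{10}$$
Here $\kappa>0$ is fixed, and $\phi$ is $C^2$ with bounded Hessian. An example is smoothed total variation with a ridge term.

A *$K$-round scheme* measures disjoint sets $S_1,\dots,S_K$, whose union lies in $\mathcal A$. Each set is an arbitrary function of the earlier measurements and private randomness. Let $\operatorname{mmse}(\Omega)$ be the Bayes error of a fixed set.

**Theorem 4.** *(No gain from adaptive rounds)* Under (10), for each fixed $K$, every $K$-round scheme with any decoder has error at least $\min_{\Omega\in\mathcal A}\operatorname{mmse}(\Omega)-\epsilon_p$.

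*Proof.* Fix the private randomness, and let $\mu_j$ be the posterior mean after round $j$. The least error is $\|x\|_*^2-\|\mu_K\|_*^2$. We will approximate $\mu_K$ by admissible circuits with predictable controls, uniformly over schemes. Theorem 1 then shows that this error is within $\epsilon_p$ of $\mathbb E\operatorname{mmse}(S_1\cup\dots\cup S_K)$, which suffices.

Generate the data of each round from a *fresh* sample of the current posterior. This leaves the joint law of the data unchanged. Let $\mathcal F_j$ contain all randomness used through round $j$.

Fix a round $j$. Write $\mu=\mu_{j-1}$, $Q=Q_{S_1\cup\dots\cup S_{j-1}}$, $Q'=Q_{S_j}$, and $\mathcal CY=Y-\mathbb E[Y\mid\mathcal F_{j-1}]$. The negative log-density of every posterior has Hessian between $\kappa I$ and $CI$. Its total variance is therefore at most $2p/\kappa$. Its gradient has mean zero and second moment at most $Cp$, by integration by parts.

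*Step 1: Sampling the current posterior.* Let $\mu+X_s$ be a stationary Langevin diffusion for this posterior, driven by a Brownian motion $\beta$. Its drift has conditional mean zero, and so is unchanged by $\mathcal C$. Since $\mathcal C$ deletes all $\mathcal F_{j-1}$-measurable terms,
$$dX_s=-\mathcal C\big[\nabla U(\mu+X_s)+2\sigma^{-2}QX_s\big]ds+\sqrt2\,d\beta_s.$$
The Euler scheme for this equation, started at zero with step $\tau$, uses only admissible operations.

We compare the two by the usual synchronous coupling (cf. [19]). Their difference $e_l$ after $l$ steps is centered, and $\mathcal C$ is a contraction for $\|\cdot\|_*$. Strong convexity and the bound $\|X_s-X_{l\tau}\|_*\le C\sqrt\tau$ within a step give, for small $\tau$,
$$\|e_{l+1}\|_*\le(1-\kappa\tau)\|e_l\|_*+C\tau^{3/2}.\tag{11}$$
At time $T$, the scheme therefore produces $\tilde X$ within $C(e^{-\kappa T}+\sqrt\tau)$ of $X:=X_T$.

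*Step 2: Updating the mean.* Generate the new data as $Q'(\mu+X+\sigma Z)$, with $Z$ fresh standard complex Gaussian noise. Given $\mathcal F_{j-1}$ and these data, $\mu+X$ is a sample of the new posterior. A Langevin diffusion $\mu+X'_s$ for that posterior, started at $X'_0=X$, is thus stationary. By the tower property, $X'_s$ and its drift have mean zero given $\mathcal F_{j-1}$. The drift therefore equals
$$-\mathcal C\big[\nabla U(\mu+X'_s)+2\sigma^{-2}QX'_s+2\sigma^{-2}Q'(X'_s-X-\sigma Z)\big].$$
The corresponding Euler scheme, with $\tilde X$ in place of $X$, is admissible. It satisfies (11) with an additional term $C\tau\|X-\tilde X\|_*$.

Run $N$ copies with independent Brownian motions, and average them at time $T$. Couple the copies synchronously to diffusions started from conditionally independent samples of the new posterior. This shows that the average is within
$$C\big(e^{-\kappa T}+\sqrt\tau+N^{-1/2}\big)$$
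of $\mu_j-\mu$ in $\|\cdot\|_*$.

*Step 3: Combining the rounds.* Steps 1 and 2 form stage $j$ of a circuit. Its Gaussians are $Z$ and the Brownian increments, and its controls come from $Q$ and $Q'$, which are $\mathcal F_{j-1}$-measurable. Its output is Lipschitz in $\mu$ for $\|\cdot\|_*$. We may therefore feed it the previous stage's approximation of $\mu$, choosing the accuracies from the last stage backwards.

Finally, $\mu_0$ is a constant vector by translation invariance. Its entries are bounded, by strong convexity and $\|\nabla U(0)\|_2\le C\sqrt p$. Rounding their common value to a finite grid leaves finitely many circuits for each target accuracy, and Theorem 1 applies to each. ∎

## V. Conclusion and Discussion

We have shown, in three homogeneous signal models, that the best fixed index set asymptotically matches index sets tailored to the signal. In these models, the restriction to a fixed set in learning-based subsampling costs nothing to leading order.

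Restrictions of this kind are needed. If $\Psi=I$ in Corollary 2 and $\rho>\delta$, measuring the support gives limiting error below $\delta\sigma^2$, whereas every fixed set has limiting error at least $\delta(1-\rho)$. Adaptation also helps if one global random variable decides which frequency band the signal occupies; this may be relevant when scans differ in anatomy or orientation. Finally, the amplitudes in Theorem 2 must remain hidden. A sampler that sees all of a white Gaussian signal can improve the linear decoder by keeping the largest coefficients.

Several questions remain open. We have not obtained useful rates for $\epsilon_p$, and Theorem 2 does not cover basis pursuit without a ridge term. Most importantly, we do not know whether Theorem 4 extends to fully sequential sampling, or to sparse priors whose support is hidden from the decoder.
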